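# Spectral Correlation between Localized Hamiltonians with Common Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the correlation between the spectra of lattice Hamiltonians $H_a=H_{0a}+s_a\varphi$ that share an impurity potential $\varphi$, in any dimension, at energies where the fractional-moment criterion for localization holds. The potential is i.i.d. with a bounded, compactly supported density, and $H_{0a}$ is a nearest-neighbour hopping in a uniform magnetic field. Where the density of states is positive, two spectra observed with resolution $\eta\to0$ decorrelate if and only if $\kappa/\eta\to\infty$, where $\kappa$ is an explicit gauge-invariant distance between the Hamiltonians. We find the correlation throughout the crossover and, on the scale of the level spacing, the full joint law. In a sample of $N$ sites, the change of field that decorrelates the levels is of order $1/N$ in general, but of order $N^{-1/2}$ starting from zero field.

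&nbsp;

Brézin and Zee [1] asked how the spectra of two Hamiltonians $H_a=H_{0a}+s_a\varphi$ are correlated when the same disorder enters both. For Gaussian $N\times N$ matrices they found the smoothed connected correlation

$$\rho_c=\frac{-1}{16\pi^2N^2\sigma\tau\cos\vartheta\cos\vartheta'}\sum_\pm\frac{1\pm\cosh u\,\cos(\vartheta\pm\vartheta')}{[\cosh u\pm\cos(\vartheta\pm\vartheta')]^2}\tag{1}$$

at energies $2\sigma\sin\vartheta$ and $2\tau\sin\vartheta'$. One number, $u$, measures how far apart the Hamiltonians are. Simons and Altshuler [2] found the corresponding law on the scale of the level spacing, and rigorous decorrelation results for Wigner matrices appear in [3]. All of this describes a metal.

The physical problem behind (1) is an electron scattered by fixed impurities while a magnetic field, or the strength of the disorder, is varied. There $\varphi$ is diagonal and the states may be localized. For a single Hamiltonian, Minami [4] proved that the local spectrum is then Poisson. Klopp [5] proved independence at two energies for $d=1$, and for $|E-E'|>2d$ in higher dimension. Energies that approach each other are studied in [6], and the preprint [7] addresses arbitrary distinct energies. Aizenman and Warzel [8] bounded the joint distribution of levels whose eigenfunctions have distinct profiles. The picture of localized levels moving with individual velocities is familiar in physics; see Fyodorov [9]. We know of no theorem on the joint spectra of two different Hamiltonians with common impurities in the localized phase.

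In this paper we solve that problem under the assumptions stated in the abstract. The counterpart of (1), at resolution $\eta$, is

$$\rho_c\simeq\frac{\nu}{N\eta}\left\langle\frac{2/\pi}{4+v^2}\right\rangle .\tag{2}$$

Here $\nu$ is the density of states, and $v$ is the displacement of a typical level in units of $\eta$, given explicitly by the localized eigenfunction. The role of $u$ is played by $\kappa/\eta$, with $\kappa$ defined in (4). Theorem 1 proves (2) above, at and below the level spacing, and Theorem 2 gives the joint law of the levels of any number of Hamiltonians. Theorem 3 treats general finite-range hopping.

The difference from the case of one Hamiltonian is worth explaining. Nearby levels of one operator are controlled by Minami's estimate, which says nothing about levels of two operators. Moreover, some changes of $H_0$ move no level, and others move levels only at second order. A sharp threshold therefore needs a lower bound on the motion that is *linear* in the correct distance and uniform in the rest of the sample. Lemma 1 supplies it, by reading off gauge-invariant loops from the Green's function at large complex values of the potential. We combine it with rank-one averaging [10], the two-site averaging of [8], and Minami's subdivision of the sample.

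We begin with definitions. Let $\varphi_x$, $x\in\mathbb Z^d$, be i.i.d. with a bounded, compactly supported density $\varrho$. A *kinetic term* is a Hermitian matrix $A$ on $\mathbb Z^d$ with bounded entries and finite range. Since $H_0+s\varphi-E=s(A+\varphi)$ with $A=(H_0-E)/s$, it suffices to study $H=A+\varphi$ near zero energy. Our main family is

$$A(\theta)_{xx}=-e,\qquad A(\theta)_{x,x+\hat\jmath}=\overline{A(\theta)_{x+\hat\jmath,x}}=t_j\exp\Big(i\sum_{k<j}b_{kj}x_k\Big),\tag{3}$$

with all other entries zero. Here $\theta=(e,t,b)$, $t_j>0$, and $b\in\mathbb R^D$, $D=d(d-1)/2$, lists the fluxes through the plaquettes. We write $\theta+\lambda=(e+\lambda,t,b)$, so that $H(\theta+\lambda)=H(\theta)-\lambda$.

A translation changes $A(\theta)$ by a gauge transformation. The substitutions $b\to\pm b+2\pi m$, $m\in\mathbb Z^D$, preserve all eigenvalues and the moduli of all eigenfunctions. With $|b|_{2\pi}=\operatorname{dist}(b,2\pi\mathbb Z^D)$, define

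$$\kappa(\theta,\theta')=|e-e'|+|t-t'|+|b-b'|_{2\pi}\,|b+b'|_{2\pi}.\tag{4}$$

Call $\theta_*$ *insulating* if, for some $s\in(0,1)$, all $\theta$ near $\theta_*$ and all small $\eta>0$,

$$\mathbb E\,\big|(H(\theta)-i\eta)^{-1}_{xy}\big|^s\le Ce^{-c|x-y|}.\tag{5}$$

This is the usual fractional-moment criterion. It holds for all $e$ and $b$ at strong disorder, that is, for small $t$ [11]. We impose it only in infinite volume, so edge states are allowed. Constants $C,c,\alpha>0$ never depend on the volume or on $\eta$, and are uniform for parameters in compact sets.

For finite $Q\subset\mathbb Z^d$, let $H_Q$ be the restriction of $H$, with eigenvalues $\lambda_i$, normalized eigenvectors $\psi_i$ and resolvent $G^Q(z)$. Put $\gamma(y)=1/(1+y^2)$. We use two known bounds, valid for every kinetic term:

$$\mathbb E|G^Q_{xy}(z)|^s\le C_s\quad(0<s<1),\qquad \mathbb E\sum_{i\ne j}\gamma(\lambda_i/\eta)\gamma(\lambda_j/\eta)\le C|Q|^2\eta^2 .\tag{6}$$

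The first is the a priori bound of [11], uniform in $z$ and $Q$. The second is Minami's estimate [4], extended to complex hopping in [12]. It implies that the spectrum is almost surely simple.

For $0\in Q$ and $a=(A_{y0})_{y\in Q\setminus0}$, set

$$\begin{aligned}F^Q(\lambda)&=\varphi_0-1/G^Q_{00}(\lambda)=\lambda-A_{00}+\langle a,(H_{Q\setminus0}-\lambda)^{-1}a\rangle,\\ U^Q(\lambda)&=G^Q(\lambda)\delta_0/G^Q_{00}(\lambda).\end{aligned}\tag{7}$$

Neither depends on $\varphi_0$. Between its poles $F^Q$ increases, with derivative $\|U^Q\|^2\ge1$. The eigenvalues with $\psi_i(0)\ne0$ are the solutions of $F^Q(\lambda)=\varphi_0$, and $|\psi_i(0)|^2=\|U^Q(\lambda_i)\|^{-2}$. Changing variables from $\varphi_0$ to $\lambda$ gives, for $\Psi\ge0$,

$$\mathbb E\sum_i|\psi_i(0)|^2\Psi(\lambda_i,\varphi)=\int d\lambda\;\mathbb E\big[\varrho(F^Q(\lambda))\,\Psi(\lambda,\varphi^\lambda)\big],\tag{8}$$

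where $\varphi^\lambda$ is $\varphi$ with $\varphi_0$ reset to $F^Q(\lambda)$. In particular, for $f\geq 0$ and at any site $x$,

$$\mathbb E\Big[\sum_i|\psi_i(x)|^2f(\lambda_i)\;\Big|\;\varphi_y,\ y\ne x\Big]\le\|\varrho\|_\infty\int f.\tag{9}$$

Now take two kinetic terms and the same $\varphi$. Denote the eigenvalues by $\lambda_i,\lambda'_j$ and the squared moduli of the eigenvectors by $p_i,q_j$. The argument of [8] gives

$$\mathbb E\sum_{i,j}\mathbf 1(|\lambda_i|,|\lambda'_j|\le\epsilon)\,\|p_i-q_j\|_1\le C|Q|^2\epsilon^2 .\tag{10}$$

Indeed, the map $(\varphi_x,\varphi_y)\mapsto(\lambda_i,\lambda_j')$ has Jacobian $p_i(x)q_j(y)-p_i(y)q_j(x)$. A regular preimage of a given pair of energies is an isolated common zero of two determinants, each of degree at most two in $(\varphi_x,\varphi_y)$. There are at most four such zeros. By the area formula, the expected sum of the moduli of the Jacobians is at most $C\epsilon^2$. Finally, summing the Jacobian over $y$ gives $p_i(x)-q_j(x)$, and (10) follows on summing over $x$.

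We come to the basic estimate. For a finite set $Y\ni x$, define the loop sum

$$W_A(Y)=\sum A_{xy_1}A_{y_1y_2}\cdots A_{y_kx},$$

taken over all orderings $y_1,\dots,y_k$ of $Y\setminus x$, with $W_A(\{x\})=A_{xx}$. It is gauge invariant and does not depend on the choice of $x\in Y$.

**Lemma 1.** *Let $A,B$ be kinetic terms, $x\in Y\subset Q$ with $Q$ finite, and $|z|\le1$. Let $G^{A},G^{B}$ be the resolvents of $A+\varphi$ and $B+\varphi$ in $Q$. Then*

$$\mathbb P\Big(\Big|\frac1{G^A_{xx}(z)}-\frac1{G^B_{xx}(z)}\Big|\le\delta\Big)\le C\Big(\frac{\delta}{|W_A(Y)-W_B(Y)|}\Big)^{\alpha}.\tag{11}$$

*The constants depend only on $d$, $\varrho$, $|Y|$, and the range and size of $A,B$. The event does not involve $\varphi_x$.*

*Proof.* Write $\omega=|W_A(Y)-W_B(Y)|$. Let $S$ consist of the sites of $Q$ within the hopping range of $Y$, including $Y$. Put $S'=S\setminus x$ and $m=|S'|$. The case $m=0$ is trivial.

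Condition on the potential outside $S$. By the Schur complement formula, the restriction of $G^A$ to $S$ is $(\tilde A+\varphi_S)^{-1}$. Here $\tilde A$ agrees with $A-z$ in the rows and columns indexed by $Y$. Define $\tilde B$ likewise, and put $T=2+2\max(\|\tilde A\|,\|\tilde B\|)$. By (6), $\mathbb E\,T^{1/2}\le C$. We have

$$1/G^A_{xx}=\varphi_x+\tilde A_{xx}-\tilde A_{xS'}(\tilde A_{S'}+\varphi_{S'})^{-1}\tilde A_{S'x}.$$

The difference in (11) is therefore $\Phi=\mathcal N/(\Delta_A\Delta_B)$, where $\Delta_A=\det(\tilde A_{S'}+\varphi_{S'})$. The numerator $\mathcal N$ is a polynomial of degree at most two in each of the $m$ variables $\varphi_{S'}$.

Consider complex potentials on the torus $|\varphi_y|=T$, $y\in S'$. The Neumann series in $\varphi^{-1}$ converges there. The monomial $\prod_{y\in Y\setminus x}\varphi_y^{-1}$ comes only from closed paths that visit each site of $Y$ once. Its coefficient in $\Phi$ is thus $\pm(W_A(Y)-W_B(Y))$, *whatever the potential outside $S$*.

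By Cauchy's estimate, $|\Phi|\ge\omega T^{-m}$ somewhere on the torus, and $|\Delta_A|,|\Delta_B|\ge1$ everywhere on it. Hence some coefficient of $\mathcal N$ has modulus at least $c\,\omega T^{-3m}$.

For potentials in the support of $\varrho$ we have $|\Delta_A\Delta_B|\le CT^{2m}$. The Remez inequality [13] says that a real polynomial of degree at most $2m$ on a fixed cube in $\mathbb R^m$ has modulus below $\epsilon$ times its largest coefficient only on a set of volume at most $C\epsilon^{1/2m}$. Apply it to the real or imaginary part of $\mathcal N$. The conditional probability that $|\Phi|\le\delta$ is at most

$$\min\{1,\,C(\delta/\omega)^{1/2m}T^{5/2}\}\le C(\delta/\omega)^{1/10m}T^{1/2}.$$

Taking the expectation proves (11). ∎

**Lemma 2.** *For the family (3), and finite $Q\supset[-1,1]^d$, the bound (11) holds at $x=0$ with $\kappa(\theta,\theta')$ in the denominator.*

*Proof.* We show that the loop sums of finitely many sets $Y\ni0$ in $[-1,1]^d$ control $\kappa$. One site gives $-e$, and a bond gives $t_j^2$. If the lattice graph on $Y$ has a unique spanning cycle, then $W(Y)$ is $2\cos(\text{flux})$ times a product of the $t_j$.

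Extend $b$ antisymmetrically, let $1,2,3,4$ stand for any distinct directions, and let $\sigma,\sigma'=\pm1$. Each of the following closed paths is the unique spanning cycle of its vertex set, because each of its edges meets a vertex of degree two.

- The steps $\hat1,\hat2,-\hat1,-\hat2$ enclose the flux $b_{12}$.
- The steps $\sigma\hat1,\hat2,-\sigma\hat1,\hat3,-\hat2,-\hat3$ enclose $\sigma b_{12}+b_{23}$.
- The steps $\sigma\hat1,\hat2,-\sigma\hat1,\sigma'\hat3,\hat4,-\sigma'\hat3,-\hat2,-\hat4$ enclose $\sigma b_{12}+\sigma'b_{34}+b_{24}$.

Taking signed sums over $\sigma,\sigma'$ yields $\cos b_{12}$, $\sin b_{12}\sin b_{23}$ and $\cos b_{24}\sin b_{12}\sin b_{34}$. We then also obtain

$$\sin b_{12}\sin b_{34}=\cos b_{24}\,(\cos b_{24}\sin b_{12}\sin b_{34})+(\sin b_{12}\sin b_{24})(\sin b_{24}\sin b_{34}).$$

So $e$, $t$, the vector $\cos b$ and the matrix $(\sin b)(\sin b)^{\mathsf T}$ are Lipschitz functions of these loop sums. For real vectors,

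$$\|xx^{\mathsf T}-yy^{\mathsf T}\|\asymp|x-y|\,|x+y|.\tag{12}$$

Also $|b\mp b'|_{2\pi}\le C(|\cos b-\cos b'|+|\sin b\mp\sin b'|)$. Multiplying these two inequalities and using (12), we find that one of the loop sums differs between $\theta$ and $\theta'$ by at least $c\kappa(\theta,\theta')$. ∎

So far localization has played no part. We now use it to construct the displacement $v$.

Call a family of random matrices *tame* if, uniformly in the family, $\mathbb E|M_{xy}|^s\le C(1+|x|)^ke^{-c|x-y|}$ for some $k$ and $s\in(0,1)$. Write $O(\delta)$ for $\delta$ times a tame family. Sums, adjoints and products of tame families are tame, by $|\sum a_n|^s\le\sum|a_n|^s$ and the Cauchy–Schwarz inequality. Their entries are bounded in probability.

The matrix $A(\theta)$ and its derivatives are tame. Near an insulating point, so are the resolvents $(H(\theta)\mp i\eta)^{-1}$. By the resolvent identity, two such resolvents differ by $O(|\theta-\theta'|+\eta+\eta')$. As $\eta\downarrow0$ they therefore have a common entrywise limit in probability, $G(\theta)$. It is Hermitian and tame, and satisfies $H(\theta)G(\theta)=1$ and

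$$G(\theta')-G(\theta)=-G(\theta)\big(A(\theta')-A(\theta)\big)G(\theta').\tag{13}$$

At the spectral parameter $i\eta$, with $\eta\ge0$ small, we have $G^Q\delta_x=1_QG\delta_x+G^Q1_QA1_{Q^c}G\delta_x$. Together with (5) and (6) this gives, for $r=\operatorname{dist}(x,Q^c)$,

$$\mathbb E|G^Q_{xx}-G_{xx}|^{s/2}\le Ce^{-cr},\qquad \mathbb E\|(G^Q-G)\delta_x\|^{s/2}\le C|Q|e^{-cr}.\tag{14}$$

By (6) and (7), $1/G^Q_{00}$ is bounded in probability. Hence so is $1/G_{00}$, and we may define

$$F(\theta)=\varphi_0-1/G_{00}(\theta),\qquad U(\theta)=G(\theta)\delta_0/G_{00}(\theta).$$

We write $F^Q(\theta),U^Q(\theta)$ for the quantities (7) at $\lambda=0$.

Fix an insulating point $\theta_*$. Symbols without an argument refer to $\theta_*$. Put $\psi=U/\|U\|$, the eigenfunction at zero energy that appears when $\varphi_0$ is reset to $F$. The density of states is $\nu=\mathbb E\varrho(F)$. It is positive, for example, when $t$ is small and $\varrho$ is bounded below near $e$, because $F\to e$ in probability as $t\to0$.

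We define coordinates $\iota$ near $\theta_*$, and a random linear form $v$, in two cases. If $b_*\notin\pi\mathbb Z^D$, put

$$\iota(\theta)=\theta,\qquad v(w)=\langle\psi,(w\cdot\partial_\theta A)\psi\rangle .\tag{15}$$

If $b_*\in\pi\mathbb Z^D$, so that time reversal is a symmetry, put $\beta=b-b_*$ and $\iota(\theta)=(e,t,\beta\beta^{\mathsf T})$. For $w=(w',w'')$, with $w''$ a symmetric matrix, put

$$\begin{aligned}v(w)&=\langle\psi,(w'\cdot\partial_{(e,t)}A)\psi\rangle+\sum_{\mu,\mu'}w''_{\mu\mu'}K_{\mu\mu'},\\ K_{\mu\mu'}&=\tfrac12\langle\psi,\partial_\mu\partial_{\mu'}A\,\psi\rangle-\langle\partial_\mu A\,\psi,G\,\partial_{\mu'}A\,\psi\rangle,\end{aligned}\tag{16}$$

where $\partial_\mu$ differentiates in a component of $b$. In both cases $\kappa(\theta,\theta')\asymp|\iota(\theta)-\iota(\theta')|$ near $\theta_*$, by (12).

From now on $\eta\to0$ along a sequence, and the parameters depend on $\eta$ and converge. Call $\theta,\theta'$ *near, with displacement $w$*, if they have the same limit and $(\iota(\theta')-\iota(\theta))/\eta\to w$. Call them *far* if $\kappa(\theta,\theta')/\eta\to\infty$. After the substitutions $b\to\pm b+2\pi m$ and passage to a subsequence, any finite collection splits into classes, with near pairs inside a class and far pairs between classes. These notions therefore cover all cases.

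**Lemma 3.** *If $\theta,\theta'\to\theta_*$ are near with displacement $w$, then*

$$\eta^{-1}\big(F(\theta')-F(\theta)\big)\to-\|U\|^2v(w)\quad\text{in probability.}\tag{17}$$

*If $w\ne0$, then $v(w)\neq0$ almost surely. Unless $w$ is a pure shift of $e$, the law of $v(w)$ has no atoms.*

*Proof.* Write $g=G_{00}$. We have $F(\theta')-F(\theta)=(g(\theta')-g(\theta))/(g(\theta)g(\theta'))$, and $[GMG]_{00}=g^2\langle U,MU\rangle$ for tame $M$. In case (15), the limit (17) follows at once from (13). The same argument treats the change of $(e,t)$ in case (16).

It remains to change $\beta$ to $\beta'$ at fixed $(e,t)$. Replacing $\beta'$ by $-\beta'$ conjugates $A$ and leaves $g$ unchanged. We may therefore assume that $h=\beta'-\beta$ and $m=\beta'+\beta$ satisfy $|h|\le|m|$. Then $|\beta|,|\beta'|\le|m|$.

Evaluate $G_0=G$, $J_\mu=\partial_\mu A$ and $\partial^2A$ at $\beta=0$. The matrix $G_0$ is real symmetric, and $J_\mu$ is imaginary and antisymmetric. We have

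$$A(\beta')-A(\beta)=h\cdot J+\tfrac12\partial^2A(h,m)+O(|h||m|^2),$$
$$G(\beta)=G_0-G_0(\beta\cdot J)G_0+O(|m|^2),$$

and likewise for $G(\beta')$. Insert these in (13). By transposition, $[G_0J_\mu G_0]_{00}=0$, and $[G_0J_\mu G_0J_{\mu'}G_0]_{00}$ is symmetric in $\mu,\mu'$. Hence

$$g(\beta')-g(\beta)=\big[G_0(h\cdot J)G_0(m\cdot J)G_0-\tfrac12G_0\,\partial^2A(h,m)\,G_0\big]_{00}+O(|h||m|^2).$$

Now $|h||m|\le C\eta$, $m\to0$, and $(e,t)$ converges. So this equals $-g^2\|U\|^2K(h,m)+o(\eta)$ in probability. Since $K(h,m)=K(\beta',\beta')-K(\beta,\beta)$, we obtain (17).

Lemma 2, with $Q\uparrow\mathbb Z^d$, gives $\mathbb P(|F(\theta')-F(\theta)|<\delta\kappa)\le C\delta^\alpha$. For $w\ne0$, (17) then yields

$$\mathbb P\big(\|U\|^2|v(w)|<\delta|w|\big)\le C\delta^\alpha ,$$

so $v(w)\ne0$ almost surely. Replacing $\theta'$ by $\theta'+y\eta$ replaces $v$ by $v-y$, which proves the last assertion. ∎

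The next step describes the other spectra as seen from a level of the first Hamiltonian.

**Lemma 4.** *Let $\theta_1\to\theta_*$ be insulating in the limit, and let each of $\theta_2,\dots,\theta_n$ be either far from $\theta_1$ or near it with displacement $w_a$. Let $Q$ be cubes with*

$$|Q|\le\eta^{-1/8},\qquad \operatorname{dist}(0,Q^c)/\log(1/\eta)\to\infty .$$

*For $f_a\in C_c(\mathbb R)$, put $X_a=\operatorname{tr}f_a(H_Q(\theta_a)/\eta)$. Let $\lambda_i,\psi_i$ belong to $H_Q(\theta_1)$. Then, for bounded continuous $h$,*

$$\frac1\eta\,\mathbb E\sum_i|\psi_i(0)|^2f_1(\lambda_i/\eta)\,h(X_2,\dots,X_n)\to\int dy\,f_1(y)\,\mathbb E\big[\varrho(F)\,h(Y_2,\dots,Y_n)\big].\tag{18}$$

*Here $Y_a=f_a(y+v(w_a))$ if $\theta_a$ is near, and $Y_a=0$ if it is far.*

*Proof.* Let all $f_a$ be supported in $[-R,R]$. By (8), the left side is $\int f_1h(X)\,d\mathsf m$, where

$$d\mathsf m=\varrho\big(F^Q(\theta_1+\eta y)\big)\,dy\,d\mathbb P,\qquad|y|\le R,$$

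and $X$ is evaluated after resetting $\varphi_0$ to $F^Q(\theta_1+\eta y)$. Note that $d\mathsf m\le C\,dy\,d\mathbb P$. We show that the weight converges, and that $X_a-Y_a\to0$ in $\mathsf m$-measure.

*The weight.* By (13) and (14), for fixed $y$ we have $F^Q\to F$, and $U^Q\to U$ in $\ell^2$, in probability. Since $\varrho$ need not be continuous, we need one more estimate.

Apply Lemma 1 with $B$ the diagonal part of $A$ and $Y$ a bond. The difference in (11) is then $\sum_{x\ne0}A_{0x}U^Q(x)$. So, except with probability $C\tau^\alpha$, some neighbour $x$ of $0$ has $|U^Q(x)|\ge\tau$. As a function of $\varphi_x$, $F^Q$ is fractional linear, with derivative $-|U^Q(x)|^2$. Thus, for Borel sets $Z$,

$$\mathbb P(F^Q\in Z)\le C\tau^\alpha+C|Z|\tau^{-2}.$$

The laws of $F^Q$ and $F$ are therefore uniformly absolutely continuous. Lusin's theorem gives $\varrho(F^Q)\to\varrho(F)$ in $L^1(\mathbb P)$.

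*Negligible events.* By (8) and $\sum_i|\psi_i(0)|^2=1$, the set on which the reset potential lies in an event $\mathcal E$ has mass at most $\mathbb P(\mathcal E)/\eta$. Fix $R'\ge R$. By (6), (10) and $|Q|^2\eta^{1/2}\to0$, the following hold outside a set of mass $o(1)$.

(a) No $H_Q(\theta_a)$ has two eigenvalues in $[-R'\eta,R'\eta]$.

(b) Eigenvectors of $H_Q(\theta_1)$ and $H_Q(\theta_a)$ with eigenvalues in this interval satisfy $\|p-q\|_1\le\eta^{1/2}$.

*Near parameters.* By (14) and Lemma 3, for fixed $y,y'$,

$$\eta^{-1}\big(F^Q(\theta_a+\eta y')-F^Q(\theta_1+\eta y)\big)\to\|U\|^2\big(y'-y-v(w_a)\big)$$

in probability. Choose $R'$ so that $|y+v(w_a)|<R'-1$ outside a set of small mass. Apply the limit to all $y'$ in a finite grid of small mesh $\delta$ in $[-R',R']$. Outside a further set of mass $o(1)$, there are grid points $y_-<y_+$ within $2\delta$ of $y+v(w_a)$ such that the reset value of $\varphi_0$ satisfies

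$$F^Q(\theta_a+\eta y_-)<\varphi_0<F^Q(\theta_a+\eta y_+).$$

The function $F^Q$ tends to $+\infty$ on the left of each pole. It therefore takes the value $\varphi_0$ between these points, and $H_Q(\theta_a)$ has an eigenvalue there. By (a) it has no other in the interval. Hence $X_a-Y_a\to0$ in measure.

*Far parameters.* Since $\|U^Q\|$ is bounded in probability, the level of $H_Q(\theta_1)$ at $\eta y$ has $p(0)\ge2\delta$, outside a set whose mass is small with $\delta$. Suppose that $X_a\neq0$. By (b), $H_Q(\theta_a)$ has a level in $[-R\eta,R\eta]$ with $q(0)\ge\delta$.

Both Hamiltonians then have $\operatorname{Im}G^Q_{00}(i\eta)\ge c\delta/\eta$. The two values of $1/G^Q_{00}(i\eta)$ thus differ by at most $C\eta/\delta$. This event does not involve $\varphi_0$, so resetting does not affect it. By Lemma 2 its mass is at most $C(\eta/\delta\kappa)^\alpha$, which tends to zero. ∎

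We can now derive (2). Let $\Lambda$ be a cube of side $L$ with $N=L^d$ sites. The smoothed density of states of this region is

$$\rho(\theta)=\frac1{\pi N}\sum_{x\in\Lambda}\operatorname{Im}\,(H(\theta)-i\eta)^{-1}_{xx}.$$

Put $\rho_c=\operatorname{Cov}(\rho(\theta_1),\rho(\theta_2))$.

**Theorem 1.** *Let $\eta\to0$ and $L/\log^2(1/\eta)\to\infty$, and let $\theta_1,\theta_2$ converge to insulating points. If they are near with displacement $w$, then*

$$N\eta\,\rho_c\to\frac2\pi\,\mathbb E\,\frac{\varrho(F)}{4+v(w)^2}.\tag{19}$$

*If they are far, then $N\eta\rho_c\to0$.*

*Suppose also that $\nu>0$ at both limit points. Then, with no assumption of nearness or farness, the correlation coefficient of $\rho(\theta_1)$ and $\rho(\theta_2)$ tends to $0$ if and only if $\kappa/\eta\to\infty$. It tends to $1$ if and only if $\kappa/\eta\to0$.*

*Proof.* Write $I_a(x)=\operatorname{Im}(H(\theta_a)-i\eta)^{-1}_{xx}$, and $I_a^Q(x)$ for the same quantity in $Q$. Both lie in $[0,1/\eta]$, so (14) gives

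$$\mathbb E|I_a(x)-I_a^Q(x)|\le C\eta^{-1}e^{-c\operatorname{dist}(x,Q^c)}.$$

By stationarity,

$$\pi^2N\rho_c=\sum_x\frac{|\Lambda\cap(\Lambda-x)|}N\operatorname{Cov}(I_1(0),I_2(x)).$$

Let $l=\lceil\log^2(1/\eta)\rceil$. Approximation in disjoint cubes bounds each covariance by $C\eta^{-2}e^{-c|x|}$, so the terms with $|x|_\infty>l$ are negligible. In the remaining terms the weight is $1+o(1)$. We may replace $I_a$ by $I_a^Q$ with $Q=[-2l,2l]^d$. By (9), the products of the means contribute $O(l^d)=o(1/\eta)$.

For $x\in Q$ with $|x|_\infty>l$, we have $\mathbb E\,I_1^Q(0)I_2^Q(x)\le C$. To see this, approximate $I_1^Q(0)$ in $[-l,l]^d$ and use (9) at $x$. We may therefore extend the sum to all of $Q$. As its terms are now nonnegative,

$$\pi^2N\eta\rho_c=(1+o(1))\,\eta^{-1}\mathbb E[ZX]+o(1),$$

where

$$Z=\sum_i|\psi_i(0)|^2\gamma(\lambda_i/\eta),\qquad X=\operatorname{tr}\gamma(H_Q(\theta_2)/\eta).$$

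To apply Lemma 4 we truncate. Take $\gamma_R\in C_c$ with $0\le\gamma_R\le\gamma$ and $\gamma_R=\gamma$ on $[-R,R]$, and let $X_R$ be the corresponding trace. Let $\Sigma$ be the double sum in (6) for $H_Q(\theta_2)$. A sum of nonnegative numbers $a_j$ is at most $\max a_j+(\sum_{i\ne j}a_ia_j)^{1/2}$. Hence

$$0\le X-\min(X_R,1)\le R^{-2}+2\sqrt\Sigma .$$

We have $Z\le1$ and $\mathbb EZ\le C\eta$, so $\mathbb EZ\sqrt\Sigma\le C|Q|\eta^{3/2}=o(\eta)$. After this truncation, replacing $\gamma$ by $\gamma_R$ in $Z$ costs at most $C\eta/R$, by (9). Apply Lemma 4 with $h(X)=\min(|X|,1)$ and let $R\to\infty$. The identity $\int\gamma(y)\gamma(y+v)\,dy=2\pi/(4+v^2)$ gives (19), and the far case gives zero.

Taking $\theta_1=\theta_2$ shows that $N\eta\operatorname{Var}\rho\to\nu/2\pi$. For near pairs, the correlation coefficient thus tends to $\nu^{-1}\mathbb E[4\varrho(F)/(4+v(w)^2)]$. This is positive, and by Lemma 3 it equals $1$ only for $w=0$. The two equivalences follow by passing to subsequences. ∎

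On the scale of the level spacing we obtain the whole joint law. Take $\eta=1/N$, and let $\xi_a$ be the point process formed by the eigenvalues of $NH_\Lambda(\theta_a)$.

**Theorem 2.** *Let $L\to\infty$, and let $\theta_1,\dots,\theta_n$ converge to insulating points. Suppose that they split into classes as above, and let $w_a$ be the displacement of $\theta_a$ from a fixed member of its class. Then $(\xi_1,\dots,\xi_n)$ converges in law, in the vague topology. Different classes are independent in the limit, and within a class*

$$\xi_a\to\sum_k\delta_{\,y_k+v_k(w_a)}.\tag{20}$$

*Here $(y_k,v_k)$ is a Poisson process whose intensity is $dy$ times the distribution of the form $v$ under the measure $\varrho(F)\,d\mathbb P$.*

*In particular, take any two sequences converging to insulating points with $\nu>0$. Their local spectra are asymptotically independent if and only if $N\kappa\to\infty$. They coincide in the limit if and only if $N\kappa\to0$.*

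*Proof.* Pack $\Lambda$ with disjoint cubes $Q$ of side $\lceil\log^3N\rceil$, and let $\xi_a^Q$ be formed by the eigenvalues of $NH_Q(\theta_a)$. Call a site *deep* if it lies at distance at least $\log^2N$ from the complement of its cube. All but $o(N)$ sites are deep.

For $f(y)=\operatorname{Im}(y-\zeta)^{-1}$ with $\operatorname{Im}\zeta>0$, we have $\xi_a(f)=N^{-1}\sum_x\operatorname{Im}G^\Lambda_{xx}(\zeta/N)$. Use (14) at the deep sites and (9) at the others. This gives

$$\mathbb E\Big|\xi_a(f)-\sum_Q\xi_a^Q(f)\Big|\to0 .$$

These functions span a dense subspace of $L^1(\mathbb R)$, so by (9) the same holds for all $f\in C_c$.

Fix nonnegative $f_a\in C_c$ and put $X_a^Q=\xi_a^Q(f_a)$. The cubes are independent, and each has a point in the supports with probability $O(|Q|/N)$. Therefore

$$-\log\mathbb E\,e^{-\sum_a\xi_a(f_a)}=\sum_Q\sum_a\mathbb E\Big[(1-e^{-X_a^Q})\,e^{-\sum_{a'<a}X_{a'}^Q}\Big]+o(1).$$

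By (6), replacing $1-e^{-X_a^Q}$ by $\xi_a^Q(1-e^{-f_a})$ costs $O(|Q|/N)$ in total. For each level, insert $1=\sum_x|\psi_i(x)|^2$. The sites that are not deep contribute $o(1)$, by (9). Translate a deep site to the origin and apply Lemma 4, with $\theta_a$ in the role of $\theta_1$. The convergence is uniform over deep sites, because the lemma allows any sequence of positions.

The term with index $a$ thus tends to

$$\int dy\;\mathbb E\Big[\varrho(F)\,(1-e^{-f_a(y)})\exp\Big(-\sum_{a'}f_{a'}\big(y+v(w_{a'})-v(w_a)\big)\Big)\Big],$$

where $a'<a$ runs over the class of $a$. Shift $y$ by $v(w_a)$. The sum over a class then telescopes to

$$\int dy\;\mathbb E\Big[\varrho(F)\Big(1-e^{-\sum_af_a(y+v(w_a))}\Big)\Big].$$

This is the Laplace exponent of (20), and the exponents of different classes add.

For a near pair, the covariance of the two limiting counts in an interval $I$ is

$$\int_Idy\;\mathbb E\big[\varrho(F)\mathbf 1(y+v(w)\in I)\big].$$

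It is positive for large $I$, so the limits are dependent. It equals the variance $\nu|I|$ for all $I$ only if $w=0$, by Lemma 3. Passing to subsequences completes the proof. ∎

Several special cases deserve comment. Throughout them the limit points are insulating with $\nu>0$, and $\eta=1/N$.

(A) Let $H_{01}=H_{02}$ and vary the strength of the disorder. Since $t$ is the hopping divided by $s_a$, the spectra are independent once $N|s_1-s_2|\to\infty$. No choice of the two energies restores the correlation. In the crossover, Lemma 3 shows that the levels are not shifted rigidly: their displacements have a law without atoms.

(B) Vary only the field, say for $d=2$. From a field with $b\notin\pi\mathbb Z$, the crossover occurs at $|b'-b|\sim L^{-2}$, which is of the order of one flux quantum through the sample. The levels move along independent straight lines. From $b=0$, it occurs at $|b'|\sim L^{-1}$, which is of order $L$ flux quanta. The levels then follow independent parabolas $y_k+K_kNb'^2$. For small $b$, formula (4) interpolates between these regimes, with threshold $\min(N^{-1/2},1/(N|b|))$.

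(C) Take one Hamiltonian at two energies. Then $\kappa=|e-e'|$, and we recover independence at distinct energies, the question of [5–7], in every dimension and also in a magnetic field.

The explicit distance (4) belongs to the family (3), but the mechanism is more general. Part of it does not even require localization.

**Theorem 3.** *Let $A,B$ be arbitrary kinetic terms.*

*(i) Let $Q$ have $N$ sites. Suppose that each of them lies in a set $Y\subset Q$ of at most $k$ sites with $|W_A(Y)-W_B(Y)|\ge\kappa$. For $0<\epsilon\le1$, the probability that $(A+\varphi)_Q$ and $(B+\varphi)_Q$ both have a level in $[-\epsilon,\epsilon]$ is at most*

$$C(N\epsilon)^2+CN\epsilon\,(N\epsilon/\kappa)^\alpha ,$$

*with constants as in Lemma 1 for $|Y|\le k$.*

*(ii) Suppose that $A$ and $B$ are fixed and non-diagonal, that each is gauge equivalent to all its translates, and that each satisfies (5) uniformly for energies near zero. Then one of two alternatives holds. Either all principal minors of $A$ and $B$ agree, and the two spectra coincide in every finite volume. Or the two local spectra at zero converge to independent Poisson processes.*

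*Proof.* (i) By (10), pairs of levels with $\|p-q\|_1\ge1/2$ account for the first term. For any other pair, the sites with $q(x)<p(x)/2$ carry $p$-mass at most $1/2$. So the sites with $q(x)\ge p(x)/2\ge1/(8N)$ carry $p$-mass at least $1/4$.

At such a site, the two values of $1/G_{xx}(i\epsilon)$ differ by at most $24N\epsilon$. Call this event $\mathcal E_x$. It does not involve $\varphi_x$. By (9), the probability of such a pair is at most

$$4\sum_x\mathbb E\Big[\mathbf 1_{\mathcal E_x}\sum_{|\lambda_i|\le\epsilon}p_i(x)\Big]\le C\epsilon\sum_x\mathbb P(\mathcal E_x).$$

Lemma 1 gives the second term.

(ii) The characteristic polynomial of $(A+\varphi)_Q$ is determined by $\varphi$ and the principal minors of $A$. This settles the first alternative.

By the cycle expansion of the determinant, the minors are polynomials in the loop sums. So if some minor differs, then $W_A(Y)\ne W_B(Y)$ for some $Y$, and by translation we may take $0\in Y$. Lemma 1 then gives the conclusion of Lemma 2 with a positive constant in place of $\kappa$. Apart from that conclusion, the far case of Lemma 4 and the proof of Theorem 2 use only three properties: the bound (5) as the energy varies, covariance under translations, and a nonzero off-diagonal entry in row $0$. All three hold here, so those proofs apply with two classes of one element each. ∎

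To conclude, the correlation between two localized Hamiltonians of the family (3) with common impurities is governed by the ratio $\kappa/\eta$, much as (1) is governed by $u$. The threshold, the form (19) and the Poisson structure (20) are the same in every dimension and for every bounded, compactly supported impurity density. The law of $v$ is expressed through the localized eigenfunction, and we do not claim that it is universal. For impurity models in the metallic phase we have proved only Theorem 3(i).
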